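# EXACT RISK ASYMPTOTICS IN ISOTONIC REGRESSION WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the $q$th moment of every block sum of the errors is at most proportional to the block length, as for uncorrelated errors of equal variance with $q=2$. The known bound for the $\ell_p$ risk of the isotonic least squares estimator then carries a logarithmic factor. We show that this factor is necessary. For every fixed nondecreasing regression function on an equispaced design, the maximum risk over such errors is evaluated asymptotically, with its exact constant, for $1\le p\le q$ and $p<(2q-1)/(q-1)$. For uncorrelated errors and $p\le2$, the worst-case rate is $n^{-1/3}(\log n)^{2/3}$, while a simple modification of the estimator attains $n^{-1/3}$. If the errors form a single strictly stationary uncorrelated sequence, the exponent $2/3$ can be replaced by $1/3$ along a subsequence of sample sizes, and in general by nothing smaller. We also obtain the sharp leading constant in the Rademacher–Menshov inequality for $q$th moments, $1<q<\infty$.

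*Key words and phrases.* Isotonic regression, dependent errors, least squares estimator, risk bounds, maximal inequality.

## 1. Introduction

This paper determines how large the risk of isotonic least squares can be when the errors are subject only to a moment bound on their partial sums.

Let

$$y_i=f_i+\varepsilon_i,\qquad f_i\equiv f(i/n),\quad 1\le i\le n, \tag{1.1}$$

where $f:[0,1]\to\mathbb R$ is nondecreasing, with variation $V(f)\equiv f(1)-f(0)$. The least squares estimator (LSE) is

$$\hat f_j=\min_{\ell\ge j}\max_{k\le j}\bar y_{k,\ell}, \tag{1.2}$$

where a bar denotes the average over the indices $k,\dots,\ell$. Its $\ell_p$ risk is

$$R_{n,p}(f)\equiv\Big(\frac1n\sum_{j=1}^nE|\hat f_j-f_j|^p\Big)^{1/p}. \tag{1.3}$$

For $1<q<\infty$ and $\sigma>0$, let $\mathcal E_n(q,\sigma)$ be the class of joint laws of centered errors whose partial sums $S_k\equiv\varepsilon_1+\dots+\varepsilon_k$ satisfy

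$$E|S_\ell-S_k|^q\le\sigma^q(\ell-k),\qquad 0\le k<\ell\le n. \tag{1.4}$$

Put

$$\alpha\equiv1-\frac1q,\qquad\theta\equiv\frac{\alpha}{1+\alpha}=\frac{q-1}{2q-1},\qquad\eta_n\equiv n^{-\theta}(\log n)^{1-\theta}.$$

Condition (1.4) is the boundary case $p'=1/(1-\alpha)$ of condition (5.2) in Zhang (2002). Theorem 5.1 of that paper gives $\sup_{V(f)\le V}R_{n,p}(f)=O(\eta_n)$ for $1\le p\le q$ and $p<1/\theta$. The logarithm appears there only on this boundary, which contains the basic case of uncorrelated errors.

We prove that the logarithm is necessary throughout this range of $(p,q)$, and we find the exact constant for each fixed $f$. For example, if the supremum is over all centered uncorrelated errors of variance $\sigma^2$ and $1\le p\le2$, then

$$\lim_{n\to\infty}\frac{n^{1/3}}{(\log n)^{2/3}}\sup R_{n,p}(f)=\frac{2}{(p+1)^{1/p}}\Big(\frac{2\sigma}{3\pi}\Big)^{2/3}\Big\{\int_0^1f'(x)^{p/3}dx\Big\}^{1/p}. \tag{1.5}$$

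For independent errors, under suitable moment and smoothness conditions, the pointwise limit of the LSE was found by Brunk (1970) and the asymptotics of its $L_p$ loss by Durot (2007). Risk bounds beyond those of Zhang (2002) were given by Chatterjee, Guntuboyina and Sen (2015), Bellec (2018) and, for independent heteroscedastic errors, Baraud (2026). Soloff, Guntuboyina and Pitman (2019) computed the risk at a constant signal for exchangeable errors. Anevski and Hössjer (2006) and Dedecker, Merlevède and Peligrad (2011) derived limit laws for dependent errors obeying an invariance principle. We know of no earlier lower bound matching the rate $\eta_n$.

The logarithm comes from the maximal inequality of Rademacher (1922) and Menchoff (1923); see Serfling (1970) for moment conditions such as (1.4). Menshov showed that its order is sharp for orthogonal series, and our randomly placed logarithmic spikes derive from his example. For orthogonal variables the leading constant $1/\pi$ is known, through the norm of triangular truncation [Kwapień and Pełczyński (1970), Angelos, Cowen and Narayan (1992)]. We need that constant under (1.4) alone and for every $q$. We obtain it from a reproducing formula of Calderón's type, with a kernel dual to the spike.

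The main results are stated in Section 2 and proved in Section 3. Section 4 treats a single stationary error sequence, and Section 5 gives an estimator without the logarithm. Throughout, $\|\cdot\|_q$ is the $L_q$ norm, and $C$ and $c$ are positive constants not depending on $n$.

## 2. Exact asymptotics for the LSE

Define

$$\gamma_q\equiv\Big\{\int_{-\infty}^\infty\big|\log|1+1/u|\big|^qdu\Big\}^{1/q},\qquad M_{p,q}\equiv\frac{2^{2-3\theta}}{(p+1)^{1/p}}\Big(\frac{1-\theta}{\gamma_q}\Big)^{1-\theta}. \tag{2.1}$$

The substitution $y=\log|1+1/u|$ gives $\gamma_q^q=4\Gamma(q+1)(1-2^{-q})\zeta(q)$. In particular, $\gamma_2=\pi$ and $M_{2,2}\approx0.411$.

**THEOREM 2.1.** *Let $1<q<\infty$, $1\le p\le q$ and $p<1/\theta$. Let $f$ be nondecreasing on $[0,1]$, with almost everywhere derivative $f'$.*

(i) *We have*

$$\lim_{n\to\infty}\eta_n^{-1}\sup_{\mathcal E_n(q,\sigma)}R_{n,p}(f)=M_{p,q}\,\sigma^{1-\theta}\Big\{\int_0^1f'(x)^{p\theta}dx\Big\}^{1/p}. \tag{2.2}$$

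(ii) *For $q=2$, the limit is unchanged if the supremum is restricted to uncorrelated errors with $E\varepsilon_i^2=\sigma^2$.*

The constant is determined by the following maximal inequality.

**THEOREM 2.2.** *Let $1<q<\infty$. There is $C_q<\infty$ such that, for all $m\ge1$,*

$$\frac{\log m}{\gamma_q}\le\sup_{\mathcal E_m(q,\sigma)}\frac{\big\|\max_{k\le m}|S_k|\big\|_q}{\sigma m^{1/q}}\le\frac{\log m}{\gamma_q}+C_q. \tag{2.3}$$

REMARK 2.1. Take $f(x)=Vx$ in (2.2) and use Zhang's upper bound. It follows that the maximum risk over $V(f)\le V$ and $\mathcal E_n(q,\sigma)$ has exact order $\eta_n$. We do not determine the constant in this uniform problem.

REMARK 2.2. The least favorable error laws in Theorem 2.1 depend on $n$ and $f$. Section 4 describes what happens for one stationary sequence.

REMARK 2.3. Up to a numerical factor, $\gamma_q^q$ also appears in Parini and Ruf (2019), as the limiting fractional Sobolev energy of Moser's logarithmic test functions.

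## 3. Proofs of Theorems 2.1 and 2.2

**PROOF OF THEOREM 2.2.** Let $\sigma=1$. For the lower bound, let $J$ be uniform on $[0,m]$ and put $S_k=\pm\gamma_q^{-1}m^{1/q}\log(J/|k-J|)$, with one independent symmetric sign. Condition (1.4) holds by (2.1) and a change of variable. Taking $k$ to be the integer nearest to $J$ gives $E\max_k|S_k|\ge\gamma_q^{-1}m^{1/q}\log(2m)$.

For the upper bound, extend $S_k$ to a function $S(t)$ which is linear between integers and constant on each side of $[0,m]$. On $[0,m]$, $S(t)$ is the average of $S_{\lfloor t+v\rfloor}$ over $0<v<1$. Hence Jensen's inequality gives

$$E|S(t+h)-S(t)|^q\le\big|[t,t+h]\cap[0,m]\big|,\qquad E\int|S(t+h)-S(t)|^qdt\le mh. \tag{3.1}$$

A run of at most $r$ consecutive indices is a union of dyadic blocks, with at most two of each length $2^i\le r$. The largest absolute sum over dyadic blocks of a given length has $L_q$ norm at most $m^{1/q}$. Thus

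$$\Big\|\sup_x|S(x+u)-S(x)|\Big\|_q\le Cm^{1/q}\log(2+|u|). \tag{3.2}$$

Define

$$\Delta(v)\equiv\log|1+1/v|,\qquad\psi\equiv|\Delta|^{q-1}\operatorname{sgn}\Delta,\qquad K(u)\equiv\frac1{\gamma_q^q\,u}\int_{u-1}^u\psi(v)\,dv.$$

Since $\psi(-1-v)=-\psi(v)$, we have $\int_{-1}^0\psi=0$. So $K(u)=O(|\log|u||^{q-1})$ near zero, $K(u)=O(|u|^{-q})$ at infinity, and $K$ is bounded elsewhere. By Fubini's theorem and dominated convergence,

$$\int K=\lim_{\delta\downarrow0}\gamma_q^{-q}\int\psi(v)\log\frac{|v+1|\vee\delta}{|v|\vee\delta}\,dv=\gamma_q^{-q}\int\psi\Delta=1.$$

Let $P_h(x)\equiv\int S(x+hu)K(u)\,du$. As $S'$ is bounded with compact support,

$$h\frac{\partial P_h(x)}{\partial h}=h\int S'(x+hu)\,uK(u)\,du=\gamma_q^{-q}\int\psi(v)\{S(x+hv+h)-S(x+hv)\}\,dv.$$

The $L_{q/(q-1)}$ norm of $\psi$ is $\gamma_q^{q-1}$. Hölder's inequality therefore yields

$$\sup_x|P_m(x)-P_1(x)|\le\frac1{\gamma_q}\int_1^m\Big\{\frac1h\int|S(t+h)-S(t)|^qdt\Big\}^{1/q}\frac{dh}h.$$

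By (3.1) and Minkowski's inequality, the right side has $L_q$ norm at most $\gamma_q^{-1}m^{1/q}\log m$.

It remains to bound two terms. By (3.2), $\sup_x|S(x)-P_1(x)|$ has $L_q$ norm at most $Cm^{1/q}\int|K(u)|\log(2+|u|)\,du$, and this integral is finite. Also,

$$\sup_x|P_m(x)|\le\|K\|_1|S_m|+\|K\|_{q/(q-1)}\Big(\frac1m\int_0^m|S|^q\Big)^{1/q},$$

which has $L_q$ norm at most $Cm^{1/q}$. Adding the three bounds proves (2.3). □

**PROOF OF THEOREM 2.1.** Write $\eta\equiv\eta_n$ and $N\equiv n\eta$. Then

$$N^{1+\alpha}=n\log n,\qquad N\eta=N^{1/q}\log n,\qquad\log N\sim(1-\theta)\log n.$$

For $s>0$, put

$$B\equiv\Big\{\frac{(1-\theta)\sigma}{\gamma_q}\Big\}^q,\qquad\rho_*(s)\equiv\Big(\frac{2^{q+1}B}{s^q}\Big)^{1/(2q-1)},\qquad\Phi(s)\equiv\frac{\{s\rho_*(s)\}^p}{p+1},$$

and let $\Phi(0)\equiv0$. The $p$th power of the right side of (2.2) is $\int_0^1\Phi(f')$. In Steps 1–3 we fix an arbitrary sequence of laws from $\mathcal E_n(q,\sigma)$.

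*Step 1. Local coordinates.* Let $Y(t)$ be the polygonal line through the partial sums of the $y_i$, and let $\hat Y$ be its greatest convex minorant. The slope of $\hat Y$ on $(j-1,j)$ is $\hat f_j$ [Robertson, Wright and Dykstra (1988), Chapter 1]. A *vertex* is a point where this slope changes. At a vertex $\hat Y=Y$, so a point at which $Y$ lies strictly above one of its chords is not a vertex.

Fix $x\in(0,1)$ at which $s\equiv f'(x)$ exists and is finite. With $t=nx+Nu$, set

$$X_n(u)\equiv\frac{S(t)-S(nx)}{N\eta},\qquad G_n(u)\equiv\frac{\hat Y(t)-Y(nx)-Nuf(x)}{N\eta},\qquad e_n(u)\equiv\frac{\hat f_{\lceil t\rceil}-f_{\lceil t\rceil}}{\eta}.$$

Define $Z_n$ like $G_n$, with $Y(t)$ in place of $\hat Y(t)$. By differentiability,

$$Z_n(u)=su^2/2+X_n(u)+o(1),\qquad e_n(u)=G_n'(u)-su+o(1), \tag{3.3}$$

where the remainders are nonrandom and uniform on compact sets. For fixed $u$, a fixed bounded interval $I$ and fixed $\Lambda>0$, (3.1), Theorem 2.2 and Lemma A.1 give, respectively,

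$$\|X_n(u)\|_q\to0,\qquad\limsup_nE\sup_I|X_n|^q\le B|I|,\qquad\limsup_n\|e_n(u)\|_q\le2s\Lambda+C\Lambda^{-\alpha}. \tag{3.4}$$

For $L\ge1$ and $0<b\le\infty$, let $Q_n(x)\equiv L^{-1}E\int_0^L(|e_n(u)|\wedge b)^pdu$. By Fubini's theorem,

$$\int_0^{1-L\eta}Q_n(x)\,dx\le\frac1n\sum_jE\Big(\frac{|\hat f_j-f_j|}{\eta}\wedge b\Big)^p\le\int_0^{1-L\eta}Q_n(x)\,dx+2L\eta b^p. \tag{3.5}$$

*Step 2. Large errors are negligible.* Let $m_j$ be as in Lemma A.1(iii), with $v=\log n$. Then $\|\hat f_j-f_j\|_q\le Cm_j^{-\alpha}\log n$. Fix $\lambda>0$. By (A.3), the indices with $m_j<\lambda N$ contribute at most $C\lambda^{1+\alpha-\alpha p}+o(1)$ to $R_{n,p}^p/\eta^p$. Every other index has $\|\hat f_j-f_j\|_q\le C\lambda^{-\alpha}\eta$.

Next take $m=\lceil\Lambda N\rceil$. By (A.2), all but a fraction $C\Lambda/b+o(1)$ of the indices have $\omega_j(m)\le b\eta$. For those that do, (A.1) gives $\|(|\hat f_j-f_j|-b\eta)_+\|_q\le C\Lambda^{-\alpha}\eta$. Consequently,

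$$\limsup_n\frac1n\sum_jE\Big(\frac{|\hat f_j-f_j|}\eta-b\Big)_+^p\le C\Big\{\lambda^{1+\alpha-\alpha p}+\frac{\lambda^{-\alpha p}\Lambda}b+\Lambda^{-\alpha p}\Big\}.$$

Since $1+\alpha-\alpha p>0$, the left side tends to zero as $b\to\infty$.

*Step 3. The upper bound.* By Step 2, (3.5) and Fatou's lemma for bounded functions, it suffices to show that, for each $b<\infty$,

$$\limsup_{L\to\infty}\limsup_{n\to\infty}Q_n(x)\le\Phi(s). \tag{3.6}$$

For $s=0$, this follows from (3.4) on letting $\Lambda\to\infty$. Assume $s>0$ and put $D(u)\equiv su^2/2-G_n(u)$ on $[0,L]$. Then $D''=s$ between vertices, $D'$ jumps downward at vertices, and $D'=-e_n+o(1)$. By (3.3), $D\ge-X_n-o(1)$ everywhere and $D=-X_n+o(1)$ at vertices.

On an interval of length $\delta$, $D$ is at least the smaller of its endpoint values minus $s\delta^2/8$. The first part of (3.4), applied on a fine grid, thus shows that

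$$\zeta_n\equiv\sup_{[0,L]}(-D)_+\to0\quad\text{in }L_q.$$

If an interval of length $\sqrt L$ contains no vertex, then $e_n$ differs by $s\sqrt L/2+o(1)$ between its two quartile points. By (3.4), this has probability at most $C/\sqrt L+o(1)$, with $C$ depending on $s$ but not on $L$. Let $u_1$ and $u_2$ be the first and last vertices in $[0,L]$. The part of $[0,L]$ outside $[u_1,u_2]$, taken to be all of $[0,L]$ if there is no vertex, then has expected length at most $C\sqrt L+o(1)$.

Divide $[u_1,u_2]$ into the finitely many maximal intervals on which $D$ is monotone, and call them runs. The high end of every run is a vertex. At most two runs have their low end at $u_1$ or $u_2$. Each of these contributes at most

$$b^{p-1}\Big\{\sup_{[0,L]}|X_n|+\zeta_n+o(1)\Big\}$$

to $\int(|D'|\wedge b)^p$. The expectation of this bound is at most $b^{p-1}(BL)^{1/q}+o(1)$.

Every other run has $D'=0$ at its low end $u_0$. Let $H$ be the rise of $D$ on such a run, and put $\rho\equiv\sqrt{2H/s}$. Since $D''\le s$ as a measure, on the run we have

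$$|D'(u)|\le s|u-u_0|,\qquad D'(u)^2\le2s\{D(u)-D(u_0)\}.$$

The first inequality shows that the run has length at least $\rho$. The second gives

$$\int_{\rm run}|D'|^p\le\int_0^H(2sy)^{(p-1)/2}dy=\frac{s^p\rho^{p+1}}{p+1}. \tag{3.7}$$

In particular $\sum\rho\le L$, and the runs with $\rho\le\delta$ contribute at most $(s\delta)^pL$ in total.

Cut $[0,L]$ into cells of length $\delta$, with $L/\delta$ an integer. The high ends of the increasing runs with $\rho>\delta$ lie in distinct cells, and the same is true of the decreasing runs. A run with its high end in the cell $I$ has $H\le\sup_I|X_n|+\zeta_n+o(1)$. By (3.4),

$$E\sum_{\rho>\delta}\rho^{2q}=\Big(\frac2s\Big)^qE\sum_{\rho>\delta}H^q\le\Big(\frac2s\Big)^q2BL+o(1)=L\rho_*(s)^{2q-1}+o(1).$$

Since $p\le2q-1$ and $\sum\rho\le L$, Hölder's inequality gives $E\sum_{\rho>\delta}\rho^{p+1}\le L\rho_*(s)^p+o(1)$. Insert this in (3.7) and let $n\to\infty$, $\delta\to0$ and $L\to\infty$ in turn. This proves (3.6).

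*Step 4. Construction of the errors.* Let $\rho(\cdot)$ be a positive continuous function on $[0,1]$. Let $g$ be the spike of Lemma A.2, with $w_0=1$ and $w=N/\log^3n$, and put $w_1\equiv N/\log n$.

Cover $[0,n]$ by consecutive segments of length $N\log n$. On the segment starting at $t_0$, let $\rho_0\equiv\rho(t_0/n)$ and take as centers the points

$$c_j=t_0+2N\rho_0(j+U),\qquad j\in\mathbb Z,$$

which lie in the segment at distance at least $N$ from its ends. Here $U$ is uniform on $[0,1]$ and is drawn independently for each segment. Give these centers the amplitude $A_j\equiv(\sigma/\gamma_q)(2N\rho_0)^{1/q}$. Move each center to $J_j\equiv c_j+\xi_j$, where the $\xi_j$ are independent of each other and of the $U$'s. Their density is $\varphi_1(t)\equiv\varphi(t/w_1)/w_1$, for a fixed smooth density $\varphi$ on $[-1,1]$.

Summing over all segments, define

$$T(t)\equiv-\sum_jA_j\,g(t-J_j).$$

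The amplitudes have been chosen so that

$$E\sum_jA_j^q\,\phi(J_j)\le(\sigma/\gamma_q)^q\int\phi\qquad\text{for all }\phi\ge0. \tag{3.8}$$

For large $n$, the supports of different spikes are more than $cN$ apart. If $h\le cN$, at most one spike contributes to $T(t+h)-T(t)$. Hence (3.8) and (A.4) give

$$E|T(t+h)-T(t)|^q\le\sigma^qh.$$

The same bound holds for $h>cN$ and large $n$, because $E|T(t)|^q\le Cw=o(N)$.

The mean $\bar T\equiv ET$ is the convolution of $g*\varphi_1$ with a function bounded by $CN^{-\alpha}$. Thus $|\bar T|\le CN^{-\alpha}w$ and $|\bar T'|\le CN^{-\alpha}w/w_1$. It follows that

$$|\bar T(t+h)-\bar T(t)|\le CN^{-\alpha}w(h/w_1)^{1/q}=o(1)h^{1/q}$$

uniformly in $t$ and $h$. Therefore, for suitable constants $\kappa_n\to1$, the errors

$$\varepsilon_i\equiv\kappa_n\{(T-\bar T)(i)-(T-\bar T)(i-1)\} \tag{3.9}$$

have a law in $\mathcal E_n(q,\sigma)$.

*Step 5. Uncorrelated errors.* Let $q=2$. Identify $z\in\mathbb R^n$ with the function equal to $z_i$ on $(i-1,i]$ and to zero outside $(0,n]$. Then

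$$\sum_iz_i\{T(i)-T(i-1)\}=-\sum_jA_j\,\chi(J_j),\qquad\chi(y)\equiv\int z(t)g'(t-y)\,dt.$$

Given the $U$'s, the terms on the right are independent. By (3.8), (A.5) and Plancherel's identity, the expected conditional variance is at most $(\sigma/\pi)^2\|\chi\|_2^2\le\sigma^2|z|^2$.

The conditional mean is $-\int z(t)\sum_jA_j(g*\varphi_1)'(t-c_j)\,dt$, a sum of independent contributions from the segments. Each segment contains $O(\log n)$ terms with disjoint supports. Moreover, $A_j^2=O(N)$ and $\|(g*\varphi_1)'\|_2^2\le Cw^2/w_1^3$. Applying the Cauchy–Schwarz inequality on each segment, we find that the conditional mean has variance at most

$$C|z|^2\,\frac{Nw^2\log n}{w_1^3}=o(1)|z|^2.$$

We may therefore choose $\kappa_n\to1$ so that the covariance matrix $\Sigma$ of (3.9) satisfies $\Sigma\le\sigma^2I$. Add an independent centered Gaussian vector with covariance $\sigma^2I-\Sigma$. The resulting errors are uncorrelated, with variance $\sigma^2$. The Gaussian partial sums $W_k$ satisfy $E(W_\ell-W_k)^4\le3\sigma^4(\ell-k)^2$. By the maximal inequality of Serfling (1970),

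$$E\max_{k\le\ell\le k+m}|W_\ell-W_k|\le C\sigma\sqrt m. \tag{3.10}$$

*Step 6. The lower bound.* Use the errors of Step 4, or those of Step 5, and take $b=\infty$. Let $F_n$ be the set of $x$ for which $[nx,nx+LN]$ comes within $2N$ of the end of a segment. Its measure tends to zero. Fix $x$ with $s=f'(x)>0$ and $\rho\equiv\rho(x)<\rho_*(s)$, and consider those $n$ for which $x\notin F_n$.

In the coordinate $u\in[0,L]$, the spikes have width $o(1)$ and spacing $2\rho+o(1)$. At the integer $t$ nearest to $J_j$, which we call the tip, the rescaled depth of a spike is

$$\frac{\kappa_nA_j\{\log w+O(1)\}}{N\eta}\to H\equiv(2\rho B)^{1/q}.$$

The condition $\rho<\rho_*(s)$ is equivalent to $H>s\rho^2/2$. After division by $N\eta$, the oscillations of $\bar T$ and $W$ on the window tend to zero in probability.

Thus, up to one additive constant, $Z_n=su^2/2+o_P(1)$ outside the spikes. Up to the same constant, the chord of $Z_n$ between two consecutive tips is at most

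$$su^2/2+s\rho^2/2-H+o_P(1).$$

With probability tending to one, there is consequently no vertex in any gap between consecutive spikes, and the LSE is constant on each gap. The window contains at least $L/(2\rho)-3$ gaps, and

$$\min_a\int_{-\rho}^\rho|su-a|^pdu=\frac{2s^p\rho^{p+1}}{p+1}.$$

Hence $Q_n(x)\ge(1-6\rho/L)(s\rho)^p/(p+1)-o(1)$ for these $n$. By (3.5) and bounded convergence, followed by $L\to\infty$,

$$\liminf_n\frac{R_{n,p}^p(f)}{\eta^p}\ge\int_{\{f'>0,\ \rho<\rho_*(f')\}}\frac{\{f'(x)\rho(x)\}^p}{p+1}\,dx.$$

Finally, choose positive continuous functions $\rho(\cdot)$ converging almost everywhere on $\{f'>0\}$ to $(1-\delta)\rho_*(f')$. Fatou's lemma gives the lower bound $(1-\delta)^p\int\Phi(f')$ for the maximum risk. Letting $\delta\downarrow0$ proves (i) and (ii). □

## 4. Stationary errors

The spikes above are tuned to the sample size. A single stationary sequence cannot have spikes of full size at every scale. This permits an improvement of Zhang's bound, though only along a subsequence.

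Call $(\varepsilon_i)$ a *stationary white noise* if it is strictly stationary, centered and uncorrelated, with variance $\sigma^2$.

**THEOREM 4.1.** *Let $V>0$ and $\sigma>0$.*

(i) *For every stationary white noise,*

$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/3}\sup_{V(f)\le V}R_{n,2}(f)<\infty.$$

(ii) *For $f(x)=Vx$, some stationary white noise has $\liminf_n(n/\log n)^{1/3}R_{n,1}(f)>0$.*

(iii) *For the same $f$, some stationary white noise has $\limsup_n(n/\log^2n)^{1/3}R_{n,1}(f)>0$.*

*In (ii) and (iii), each $\varepsilon_i$ may be taken to be the sum of a bounded variable and a normal variable.*

**PROOF.** (i) Let $EX^2\le\sigma^2$, and let $X_r^*$ be the maximum of $2^r$ variables distributed as $|X|$, with arbitrary dependence. Put $x_k\equiv\inf\{t\ge0:P(|X|>t)\le2^{-k}\}$, so that $\sum_k2^{-k}x_k^2\le2\sigma^2$. Splitting $|X|$ at these quantiles gives

$$\|X_r^*\|_{3/2}\le x_r+\sum_{k\ge r}2^{2(r-k)/3}x_{k+1},\qquad2^{-r/2}\|X_r^*\|_{3/2}\le C\sum_{k\ge r}2^{-(k-r)/6}\,2^{-k/2}x_k.$$

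By Young's convolution inequality, $\sum_r2^{-r}\|X_r^*\|_{3/2}^2\le C$.

Let $\mu_a\equiv2^{-a/2}\|\max_{k\le2^a}|S_k|\|_{3/2}$. This maximum is at most the sum, over $i\le a$, of the largest absolute sum over dyadic blocks of length $2^i$. By stationarity, the preceding bound applies for each $i$ with $X=2^{-i/2}S_{2^i}$ and $r=a-i$. Minkowski's inequality then gives

$$\sum_{a\le J}\mu_a^2\le CJ^2,\qquad J\ge1.$$

In particular $\mu_a\le C(a+1)$, and the same bound $CJ^2$ holds for $\sum_{a\le J}\sum_{a'}2^{-|a-a'|/5}\mu_{a'}^2$. Hence there are infinitely many $a$ such that

$$\mu_{a'}\le C\sqrt a\;2^{|a-a'|/10}\qquad\text{for all }a'\ge0.$$

For such an $a$, set $N\equiv2^a$, $\eta\equiv\sqrt{a/N}$ and $n\equiv\lceil N/\eta\rceil$. Then $\eta^3$ is of order $(\log n)/n$. If $m=\lambda N$ is a power of two, summing over dyadic ranges of lengths shows that the variables in Lemma A.1 satisfy

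$$\|\Xi_{j,m}\|_{3/2}\le C\eta\,\lambda^{-1/2}(\lambda\vee\lambda^{-1})^{1/10}.$$

For $1\le t\le V/\eta$, let $\lambda_jN$ be the largest power of two $m\le tN$ with $\omega_j(m)\le t\eta/2$. By (A.2), the fraction of indices with $\lambda_j=\lambda$ is at most $C\lambda/t$. By (A.1) and Markov's inequality, summing over powers of two $\lambda$,

$$\frac1n\sum_jP\{|\hat f_j-f_j|>t\eta\}\le Ct^{-5/2}\sum_{\lambda\le t}\lambda^{1/4}(\lambda\vee\lambda^{-1})^{3/20}\le Ct^{-21/10}.$$

Therefore $n^{-1}\sum_jE(|\hat f_j-f_j|\wedge V)^2\le C\eta^2$. Finally, (A.1) with $m=d_j$ gives $n^{-1}\sum_jE(|\hat f_j-f_j|-V)_+^2\le C(\log n)^3/n$. This proves (i).

(ii) and (iii). For an integer $a\ge8$, put $N_a\equiv2^a$, and let $g_a$ be the spike of Lemma A.2 with $w_0=N_a^{2/3}$ and $w=N_a^{3/4}$. With independent symmetric signs $\delta_{a,j}$ and independent uniform variables $U_a$, define

$$T_a(t)\equiv\beta_aN_a^{1/2}\sum_{j\in\mathbb Z}\delta_{a,j}\,g_a\big(t-N_a(j+U_a)\big).$$

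We use the following sets of scales and weights:

- for (ii), $\mathcal A=\{\kappa,2\kappa,3\kappa,\dots\}$ with a large integer $\kappa$, and $\beta_a=\beta/\sqrt a$;
- for (iii), $\mathcal A=\{8,16,32,\dots\}$ and $\beta_a=\beta$.

Each $T_a$ is stationary. By Lemma A.2,

$$|T_a'|\le\beta N_a^{-1/6},\qquad H_a\equiv\sup|T_a|=\frac{\beta_aN_a^{1/2}\log N_a}{12},\qquad E|T_a'|=\frac{2H_a}{N_a}.$$

So the variables $\sum_{a\in\mathcal A}\{T_a(i)-T_a(i-1)\}$ form a bounded centered stationary sequence.

The signs make different spikes uncorrelated. As in Step 5, the covariance matrices of this sequence therefore have norm at most

$$\sup_{\xi\ne0}\sum_{a\in\mathcal A}\beta_a^2\min\big(\pi,\;2^{3a/4}|\xi|,\;4\cdot2^{-2a/3}/|\xi|\big)^2.$$

For $|\xi|=2^{-y}$, the minimum decays geometrically in $a$ outside $4y/3\le a\le3y/2$. The supremum is thus at most $C\beta^2$ in both cases, with $C$ independent of $\kappa$. Choose $\beta$ so that $C\beta^2\le\sigma^2$. Adding an independent stationary Gaussian sequence with the complementary covariance gives a stationary white noise.

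Let $a\in\mathcal A$ be large, and suppose that $VN_a^2/n\le H_a$. Consider a window of length $3N_a$ in $[0,n]$. By (3.10), the partial sums of all the noise other than $T_a$ have expected oscillation on this window at most

$$2\sum_{a'\in\mathcal A,\,a'<a}H_{a'}+6N_a\sum_{a'\in\mathcal A,\,a'>a}\frac{H_{a'}}{N_{a'}}+C\sqrt{N_a}.$$

This is at most $H_a/16$ for large $a$, provided $\kappa$ is large in case (ii). The oscillation is then less than $H_a/2$ with probability at least $7/8$.

The window contains two consecutive spikes of $T_a$. With probability $1/4$ both point downward, and their tips have depth at least $0.9H_a$. Between the tips, the partial sums of the signal lie below their chord by at most $V(N_a+1)^2/(8n)\le H_a/4$. Hence, with probability at least $1/8$, there is no vertex in the gap between the two spikes. The LSE is then constant on at least $N_a/2$ consecutive indices. Summing over disjoint windows gives

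$$R_{n,1}(f)\ge cVN_a/n.$$

For (ii), take the largest $a\in\mathcal A$ with $VN_a^2/n\le H_a$. Then $N_a^{3/2}$ is of order $n\sqrt{\log n}$, and $N_a/n$ is of order $\{(\log n)/n\}^{1/3}$. For (iii), take $n=\lceil VN_a^2/H_a\rceil$ with $a\in\mathcal A$. Then $N_a/n$ is of order $\{(\log n)^2/n\}^{1/3}$. □

## 5. An estimator without the logarithm

The LSE is sensitive to thin spikes because (1.2) tries every endpoint. In the spirit of block min-max estimators [cf. Deng and Zhang (2020)], define

$$\tilde f_j\equiv\min_\ell\max_k\bar y_{j-k+1,\,j+\ell-1},$$

where $k\le j$ and $\ell\le n-j+1$ range over $1,2,4,\dots$ only. This estimator requires no knowledge of $q$, $\sigma$ or $V(f)$.

**THEOREM 5.1.** *Let $1<q<\infty$, $1\le p\le q$ and $p<1/\theta$. For fixed $V$ and $\sigma$, the $\ell_p$ risk of $\tilde f$ is $O(n^{-\theta})$, uniformly over $\mathcal E_n(q,\sigma)$ and nondecreasing $f$ with $V(f)\le V$.*

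By Theorem 2.1, the LSE is therefore not rate optimal over these classes.

**PROOF.** Let $m\le d_j$ be a power of two, in the notation of Lemma A.1. Choosing $\ell=m$ gives

$$\tilde f_j-f_j\le\omega_j(m)+\frac{|S_{j+m-1}-S_j|}m+\sum_k\frac{|S_j-S_{j-k}|}{k\vee m},$$

where the sum is over powers of two. By (1.4), the random terms have total $L_q$ norm at most $C\sigma m^{-\alpha}$. Choosing $k=m$ gives the symmetric lower bound. Thus $\|\tilde f_j-f_j\|_q\le Cm_j^{-\alpha}$, with $m_j$ as in Lemma A.1(iii) for $v=1$. By (A.3) with $\mu=n^{1-\theta}$, we have $\sum_jm_j^{-\alpha p}=O(n^{1-p\theta})$. □

## APPENDIX

The first lemma is a version of the bounds in Sections 3 and 5 of Zhang (2002).

**LEMMA A.1.** *Suppose that (1.4) holds and $V(f)\le V$. Let $d_j\equiv\min(j,n-j+1)$. For $1\le m\le d_j$, put*

$$\omega_j(m)\equiv f_{j+m-1}-f_{j-m+1},\qquad\Xi_{j,m}\equiv\max_{k\le j}|\bar\varepsilon_{k,j+m-1}|\vee\max_{\ell\ge j}|\bar\varepsilon_{j-m+1,\ell}|,$$

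*and let $\omega_j(m)\equiv\infty$ for $m>d_j$.*

(i) *For $m\le d_j$,*

$$|\hat f_j-f_j|\le\omega_j(m)+\Xi_{j,m},\qquad\|\Xi_{j,m}\|_q\le C\sigma m^{-\alpha}\log(2m). \tag{A.1}$$

(ii) *For $b>0$,*

$$\#\{j:\omega_j(m)>b\}\le2m(1+V/b). \tag{A.2}$$

(iii) *For $v>0$, let $m_j$ be the largest power of two $m\ge1$ with $\omega_j(m)\le vm^{-\alpha}$. If $p<1+1/\alpha$ and $\mu\ge1$, then*

$$\sum_{j:\,m_j<\mu}m_j^{-\alpha p}\le C\big\{(V/v)\mu^{1+\alpha-\alpha p}+(1+\mu^{1-\alpha p})\log(2\mu)\big\}. \tag{A.3}$$

**PROOF.** For the first inequality in (A.1), choose $\ell=j+m-1$ or $k=j-m+1$ in (1.2). For the second, group the averages by their lengths, in the ranges $[2^am,2^{a+1}m)$, and apply Theorem 2.2 to each group.

At most $2m$ indices have $d_j<m$, and the sum of $\omega_j(m)$ over the other indices is at most $2mV$. This proves (A.2).

Finally, $m_j=m$ implies $\omega_j(2m)>v(2m)^{-\alpha}$. By (A.2), this holds for at most $4m\{1+V(2m)^\alpha/v\}$ indices. Summing over powers of two $m<\mu$ gives (A.3). □

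**LEMMA A.2.** *For $0<w_0<w$, let*

$$g(t)\equiv\int_{|t|}^\infty\{(1-y/w)_+-(1-y/w_0)_+\}\frac{dy}y.$$

*Then $g$ is even, is nonincreasing in $|t|$ and vanishes for $|t|\ge w$. It satisfies $g(0)=\log(w/w_0)$ and $|g'|\le1/w_0$. For $r\ge1$, $h>0$ and $\xi\ne0$,*

$$\int g^r\le2\Gamma(r+1)w,\qquad\int|g(t+h)-g(t)|^qdt\le\gamma_q^qh, \tag{A.4}$$

$$\Big|\int g'(t)e^{-i\xi t}dt\Big|\le\min\Big(\pi,\;w|\xi|,\;\frac4{w_0|\xi|}\Big). \tag{A.5}$$

**PROOF.** The expression in braces lies between $0$ and $\min(1,y/w_0)$. This gives the bound on $g'$, together with $g(t)\le\{\log(w/|t|)\}_+$ and $|g(t+h)-g(t)|\le|\log|1+h/t||$. Hence (A.4) holds. The value of $g(0)$ follows by integration.

The left side of (A.5) equals $|\Psi(w|\xi|)-\Psi(w_0|\xi|)|$, where $\Psi(z)\equiv2\int_0^1(1-y)y^{-1}\sin(zy)\,dy$. The derivative $\Psi'(z)=2(1-\cos z)/z^2$ lies between $0$ and $\min(1,4/z^2)$, and its integral over $(0,\infty)$ is $\pi$. □
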